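# Clementia: A Tight √(N log N) Bound for Fair and Efficient Scheduling of LLM Agents in the Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Justitia serves task-parallel LLM agents in the order in which idealized fair sharing (GPS) would complete them. This order protects every agent, but other schedules give the same protection, and we ask how much faster they can be. We work in the fluid model, with one divisible resource pool, free preemption, and exact costs revealed on arrival. A schedule is *fair* if no agent finishes later than under GPS. Let $N$ bound the number of agents simultaneously active under GPS.

We show that Justitia's average completion time can be $\Omega(N/\log N)$ times that of the best fair schedule. We then design Clementia, a deterministic online scheduler that is fair on every input and, given $N$, stays within a factor $O(\sqrt{N\log N})$ of the best fair schedule. This factor is optimal. An $\Omega(\sqrt{N\log N})$ lower bound holds even for randomized schedulers that may slow each agent by a constant factor plus a constant multiple of the largest cost. If such a scheduler is not given $N$, its factor is $\Omega(N/\log N)$.

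## 1 Introduction

LLM agents that issue many parallel inferences increasingly share GPU servers. Their users want early results, together with a guarantee that competitors cannot delay them too much. Yang et al. [1] address both needs with Justitia, which gives the pool to one agent at a time, in GPS completion order. They prove a bound on each agent's delay relative to GPS. Their evidence for efficiency is experimental: the average job completion time (JCT) is close to that of shortest-remaining-first scheduling.

However, fairness only assigns deadlines, and many schedules meet them. The natural measure of the remaining room for improvement is the competitive ratio against the *best fair schedule*. Every fair scheduler has ratio at most $N$, since it never has more than $N$ agents pending. We know of no earlier bound that is sublinear in $N$.

In this paper we determine the optimal ratio in the fluid model with exact costs.

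- **Justitia is almost as far from optimal as a fair scheduler can be.** Its ratio is $\Omega(N/\log N)$, and so is that of every fair online scheduler that is not told $N$ (Theorem 3).
- **A nearly quadratic improvement is possible with no delay to any agent.** Clementia adds two rules to Justitia, both of which only move an agent's tag earlier. Given $N$, it attains ratio $O(\sqrt{N\log N})$ with no extra capacity (Theorem 1).
- **No further asymptotic improvement is possible.** The ratio $\Omega(\sqrt{N\log N})$ is unavoidable, even with randomization and with the delay allowance of [1] (Theorem 2).

The bounds do not depend on the total number of agents or on the spread of their costs.

## 2 Background

### 2.1 Task-parallel LLM Agents in the Fluid Model

**Agents and schedules.** An input is a finite set of agents. Agent $j$ arrives at time $a_j$ and reveals its cost $C_j>0$, measured for instance in KV token-time. The pool has capacity 1, which a schedule may divide and reassign freely. This is the model analyzed in [1], in the limit where individual inferences are small and an agent can use the whole pool.

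An agent is *pending* from its arrival until its completion time $f_j$. The total JCT is $\sum_j(f_j-a_j)$, which equals the time integral of the number of pending agents. All non-idling schedules have the same unfinished work, called the *backlog*, and no schedule has less.

**Fair sharing.** GPS divides the pool equally among its $N_t$ active agents. Virtual time starts at $V(0)=0$, grows at rate $1/N_t$ when $N_t>0$, and is otherwise constant. Agent $j$ has *tag* $F_j=V(a_j)+C_j$. Its remaining work under GPS is $v_j(t)=(F_j-V(t))^+$, and GPS completes it at the time $\bar f_j$ when $V$ reaches $F_j$. The *concurrency* of an input is $\max_t N_t$. Justitia always serves a pending agent of smallest tag.

**Scheduling objective.** A schedule is *fair* if $f_j\le \bar f_j$ for every $j$. We write OPT for the least total JCT of a fair schedule that knows the whole input. For the lower bounds we use a weaker requirement. Given $\alpha\ge1$ and $\beta\ge0$, a schedule is *$(\alpha,\beta)$-fair* if
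$$f_j-a_j\le\alpha(\bar f_j-a_j)+\beta C_{\max}\qquad\text{for every }j,$$
where $C_{\max}$ is the largest cost. In the fluid limit, the delay guarantee of [1] becomes $(1,1)$-fairness.

### 2.2 Related Works and Their Limitations

Serving by virtual finish time is fair queuing [2, 3]. In the fluid model it is the Fair Sojourn Protocol of Friedman and Henderson [4], who proved that it is fair in our sense, or *protective*. The closest earlier work is that of Friedman and Hurley [5], who characterize online protective policies through slack and use the slack to reorder jobs. Our slack test follows that idea. (We cite [5] from memory and use none of its results.) Dell'Amico, Carra and Michiardi [6, Section 3] pose the objective of minimizing total completion time while dominating a reference scheduler. They prove dominance for serial service in the reference order, but give no approximation guarantee there.

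Classical competitive analysis compares against the unconstrained optimum. For GPS itself, Matsumoto [7] gives nearly linear upper and lower bounds in terms of concurrency. Motwani, Phillips and Torng [8] use arrivals of harmonically decreasing size, and our ramps adapt this construction. Prolonging a bad state with a stream of small jobs is standard, as is comparing unfinished work by size class [9]. Kuo [10] uses an estimate of the number of jobs to balance efficiency against starvation for the $\ell_2$ norm of flow time, without per-job deadlines.

The unconstrained optimum cannot distinguish fair schedulers from one another. Release one agent of cost 1 and a long stream of agents of cost $1/Q$, spaced $1/Q$ apart. The concurrency is $O(Q)$ by Lemma B.1. Every fair schedule must finish the large agent by time $O(Q)$ and then holds at least $Q$ agents. A schedule that starves the large agent holds two. This is why we compare against the best fair schedule.

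## 3 Motivation

### 3.1 Insight

**Who should hold the backlog?** A non-idling scheduler cannot change the backlog. It only chooses which agents hold it. Justitia leaves it with the agents of latest tag, which may be numerous and small.

Leaving it with one large agent is cheaper, but risky. When that agent's deadline comes, its work must be done, and the backlog passes to whichever agents are present. If they are tiny, $\Omega(N)$ of them may have to wait.

**Holding a reserve.** A scheduler can insure against this by keeping about $k$ late-tag agents in each cost class. Roughly, the reserve fails only when the best fair schedule also holds $\Omega(k)$ agents, and then the loss is at most $O(N/k)$. Each agent of that schedule accounts for reserves in $O(\log N)$ classes on average. Balancing $k\log N$ against $N/k$ gives $\sqrt{N\log N}$.

### 3.2 Challenges

First, the offline schedule knows that future arrivals will postpone GPS deadlines. It can therefore make moves that would be unsafe online, and we must charge this advantage to the JCT of those future arrivals.

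Second, serving by tag can strand many nearly finished agents. Finishing them early disturbs the reserve, so the disturbance must be bounded.

## 4 Solution

Clementia has an integer parameter $k\ge4$, and we set $b=\lceil 8N/k\rceil+1$.

### 4.1 Queue State and Slack

Each pending agent has remaining work $w_j$, a *working tag* $T_j\le F_j$, and a *size*
$$z_j=\min\{C_j,\;b\,w_j\}.$$
Its *class* is the least power of two, with any integer exponent, that is at least $C_j$.

The queue is sorted by working tag, and its head $h$ receives the whole pool. An agent is *touched* once it has been the head, even for an instant, and *fresh* before that. Fresh agents have $T_j=F_j$ and $w_j=z_j=C_j$. A class is *crowded* if it contains more than $k$ fresh agents.

For $\theta\ge V(t)$, define
$$D_t(\theta)=\sum_{j\text{ arrived}}\min\{v_j(t),\,\theta-V(t)\},\qquad \sigma_t(\theta)=D_t(\theta)-\sum_{j\text{ pending},\;T_j\le\theta}w_j(t).$$
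Here $D_t(\theta)$ is the work GPS would do up to virtual time $\theta$ if nobody else arrived. We call $\sigma_t(\theta)$ the *slack*.

### 4.2 Fair and Efficient Agent Queuing

Clementia follows three rules, of which the first alone is Justitia.

1. **Arrival.** Set $T_j=F_j$ and insert $j$ behind all agents of working tag at most $F_j$.
2. **Finishing.** While the head $h$ is served, continuously replace $T_h$ by $\min\{T_h,\,V(t)+b\,w_h(t)\}$.
3. **Promotion.** After each arrival or completion, repeat the following while possible. Take a crowded class $x<z_h$ whose first fresh agent $j$ satisfies $\sigma_t(\theta)\ge C_j$ for all $\theta\in[T_h,T_j)$. Set $T_j=T_h$ and make $j$ the head.

Arrivals and completions are called *events*. Simultaneous events are handled one at a time, completions first. Each agent is promoted at most once. Since $D_t$ is nondecreasing, the slack test only needs to be evaluated at working tags.

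## 5 Evaluation

### 5.1 Setup

Our evaluation is a worst-case analysis in the model of Section 2.1. The *ratio* of a scheduler at concurrency $N$ is the supremum of its expected total JCT divided by OPT, over inputs of concurrency at most $N$. Inputs do not depend on the scheduler's random choices. A randomized scheduler must meet its fairness requirement with probability one.

### 5.2 End-to-end Scheduling Performance

**Theorem 1 (Efficiency bound).** *Clementia is fair on every input. Its ratio at concurrency $N\ge2$ is $O(N/k+k\log N)$. For $k=4+\lceil\sqrt{N/\ln N}\rceil$, this is $O(\sqrt{N\log N})$.*

An incorrect value of $N$ can thus harm efficiency, but never fairness. The proof is in Appendix A.

**Theorem 2 (Matching lower bound).** *Fix $\alpha\ge1$ and $\beta\ge0$. Every online scheduler that is $(\alpha,\beta)$-fair on inputs of concurrency at most $N$ has ratio $\Omega(\sqrt{N\log N})$ as $N\to\infty$. The scheduler may be randomized and may know $N$. The constants depend only on $\alpha$ and $\beta$.*

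### 5.3 Necessity of a Concurrency Bound

**Theorem 3 (Schedulers that do not know $N$).** *Fix an online scheduler, possibly randomized, that is $(\alpha,\beta)$-fair on all inputs and is not given $N$. Its ratio at concurrency $N$ is $\Omega(N/\log N)$ as $N\to\infty$, with a constant that may depend on the scheduler. In particular, this holds for Justitia.*

Theorems 2 and 3 are proved in Appendix B. In both, the benchmark OPT is exactly fair.

## 6 Conclusion

In the fluid model with exact costs and a known concurrency bound, the optimal ratio against the best fair schedule is $\Theta(\sqrt{N\log N})$. Clementia attains it, whereas Justitia has ratio $\Omega(N/\log N)$. These are worst-case statements and do not contradict the measurements in [1]. We have not extended the upper bound to non-preemptible inferences, dependent stages, or mispredicted costs.

## Appendix A: Efficiency Analysis

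**Symbols.** Fix an arbitrary fair schedule, called the *benchmark*. The letter $x$ always denotes a power of two. Unless another time is shown, quantities refer to time $t$.

| Symbol | Meaning |
|---|---|
| $f_j^*$, $w_j^*$ | Completion time and remaining work in the benchmark |
| $P^*$, $m$ | The benchmark's set of pending agents, and $\lvert P^*\rvert$ |
| $W^*(\cdot)$ | The benchmark's unfinished work on the indicated agents |
| $U$ | Number of fresh agents in Clementia |
| $S_x$ | Clementia's unfinished work on agents of size at most $x$ |
| $C(J)$ | Total cost of a set $J$ of agents |

We repeatedly use the following fact. If all agents of $J$ arrive during $[u,t]$, then
$$W^*(J)\ge C(J)-(t-u).\tag{1}$$

### A.1 Fairness and Queue Structure

**Lemma A.1.** *The following hold on every input.*

*(a) $\sigma_t(\theta)\ge0$ for all $\theta\ge V(t)$. Hence every pending agent has $V(t)<T_j\le F_j$, and Clementia is fair.*

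*(b) From an event at time $t_0$ until the next event, the slack at each $\theta\ge T_h(t_0)$ is constant.*

*(c) Every pending agent has $T_j\le V(t)+z_j$.*

*(d) If $j$ is touched and $i$ is ahead of $j$, then $C_i<z_j$.*

*Proof.* We prove (a) and (b) by induction over events. The arrival of $i$ adds $\min\{C_i,\theta-V\}$ to $D(\theta)$. It adds $C_i$ to the subtracted sum only when $\theta\ge F_i$, so no slack decreases. A promotion reduces the slack by $C_j$ exactly on the interval that was tested.

Now let $h$ be served from time $t_0$. For $\theta\ge T_h(t_0)$ we have $D_{t_0}(\theta)\ge w_h(t_0)$. Both terms of $\sigma(\theta)$ therefore fall at rate 1 until the next event, which proves (b). For smaller $\theta$, the subtracted sum is zero unless $\theta\ge T_h(t)=V(t)+bw_h(t)$. In that case the sum is $w_h(t)$, while $h$ alone contributes at least $bw_h(t)$ to $D_t(\theta)$. This proves the inequality in (a). Taking $\theta=V(t)$ shows that $T_j>V(t)$ for every pending $j$.

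Part (c) holds on arrival, and Rule 2 maintains it whenever $z_j$ decreases.

For (d), nobody is ahead of $j$ while it is the head, and its size is constant at other times. An arrival that passes $j$ has $C_i<T_j-V\le z_j$. For a promotion, the current head is $j$ or is ahead of $j$. By induction, $C_i<z_h\le z_j$. ∎

Both schedules are empty whenever GPS is, so we may consider one GPS busy period. Within it, $m\ge1$. From now on the concurrency is at most $N$, and $t$ is not an event time.

### A.2 Touched Agents

**Lemma A.2.** *At most $1+U+(b+1)m$ pending agents are touched.*

*Proof.* Each touched agent $j$ other than the head last lost the head position at some time $u$, through either a promotion or an arrival. We count the two types separately.

*Promotion type.* Let $x_j$ be the class of the agent promoted at $u$. Then $T_j\le V(u)+x_j$. By induction, every agent that subsequently gets ahead of $j$ has cost at most $x_j$. Indeed, an arrival has cost less than $T_j-V$, and a promoted agent has class less than the size of the current head.

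In particular, class $x_j$ receives no further promotion. The fresh agents of this class left behind $j$ at time $u$, of which there are at least $k$, are still fresh at $t$. If $j'$ is also of promotion type and is ahead of $j$, then $x_{j'}<z_{j'}\le C_{j'}\le x_j$. The classes $x_j$ are therefore distinct, and at most $U$ agents have this type.

*Arrival type.* Put $y=T_j-V(u)\le z_j$. The agents pending just before the arrival have working tags at least $T_j$, and hence costs at least $y$. By the same induction, every agent that gets ahead of $j$ from then on has cost less than $y$. All such agents thus arrive during $[u,t]$, and Clementia serves only them in that interval. By (1) and $z_i\le bw_i$,
$$0<\sum_{i\text{ ahead of }j}z_i\;\le\; b\sum_{o\in P^*:\,C_o\le z_j}C_o.\tag{2}$$

Suppose that more than $(b+1)m$ agents have arrival type. Define
$$\Phi(\zeta)=\#\{\text{arrival-type agents of size}\le\zeta\}-(b+1)\,\#\{o\in P^*:C_o\le\zeta\}.$$
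Its maximum is positive, and its least maximizer $\zeta$ equals $z_j$ for some arrival-type agent $j$. Let $c_1\ge c_2\ge\cdots$ be the costs of the agents in $P^*$ of cost at most $\zeta$.

The value of $\Phi$ just below $c_r$ is less than $\Phi(\zeta)$. Hence more than $(b+1)r$ arrival-type agents have sizes in $[c_r,\zeta]$. By Lemma A.1(d), sizes of touched agents increase strictly from the head backwards. So at least $(b+1)r$ of these agents are ahead of $j$. As this holds for every $r$, the agents ahead of $j$ have total size at least $(b+1)\sum_r c_r$. This contradicts (2). ∎

### A.3 Comparing Unfinished Work

Write $\tau=V(t)$ and define
$$e_x=\frac{1}{b-1}\Big(x+\sum_{j\text{ arrived}:\;v_j\le x}v_j\Big)\le\frac{(N+1)x}{b-1}\le\frac{kx}{4}.$$

Given $x$ and $\psi\in[\tau,\tau+x]$, call an agent *urgent* when $T_j\le\psi$ or $z_j\le x$. An urgent agent stays urgent. Let $u\le t$ be the end of the last stretch of service given to a non-urgent agent, or the start of the busy period if there is none.

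**Lemma A.3.** *Let $m\le k/4$. Suppose that $\psi=\tau+x$, or that an agent of size greater than $x$ is served during $(u,t)$. Then Clementia's unfinished work on urgent agents at time $t$ is at most*
$$W^*(F_j\le\psi\text{ or }C_j\le x)+e_x.$$

*Proof.* Put $y=\psi-V(u)$. Let $g$ be the agent served just before $u$, if there is one, and examine the queue before any events at $u$. Every other agent in it has working tag above $\psi$, and $F_g>\psi$.

If $g$ is urgent at $u$, put $w_0=w_g(u)$. It has then just become urgent, so $V(u)+bw_0=\psi$ or $bw_0=x$. Otherwise put $w_0=0$ and ignore $g$, which is not served again by time $t$. In both cases $bw_0\le\max\{x,y\}$.

*Step 1: urgent agents are small.* Throughout $[u,t]$, every urgent agent has size at most $\max\{x,y\}$. This holds at $u$, and it holds for agents that are urgent on arrival. Any other agent can become urgent only by promotion past an urgent head. Its class is then less than the size of that head.

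Under either hypothesis of the lemma, it follows that $y\ge x$. All agents in the queue at $u$ have cost greater than $y$. By Lemma A.1(c), none of them except possibly $g$ is urgent at $u$.

*Step 2: a volume comparison.* Let $X$ be the maximum of $x$ and the classes of the agents made urgent by promotion during $[u,t]$. Then $X\le y$. Let $J$ consist of the agents arriving during $[u,t]$ with $F_j\le\psi$ or $C_j\le X$. Every agent other than $g$ that is urgent during $[u,t]$ belongs to $J$.

Let $A$ be Clementia's unfinished work at $t$ on $J$, together with that on $g$ if $w_0>0$. Only urgent agents are served after $u$, so (1) gives
$$A=C(J)+w_0-(t-u)\le W^*(J)+w_0.\tag{3}$$

*Step 3: bounding $w_0$.* If $w_0>0$, then GPS gives $g$ exactly $\tau-V(u)$ units of service during $[u,t]$, because $F_g>\psi\ge\tau$. Since $A\ge0$,
$$\sum_{j\in J}v_j\ge C(J)-(t-u)+\tau-V(u)\ge\tau-V(u)-w_0.$$
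Also $bw_0\le y\le x+\tau-V(u)$. Combining these gives $(b-1)w_0\le x+\sum_{j\in J}v_j$. Every $j\in J$ has $v_j\le X$, so $w_0\le e_X$. If $X=x$, the lemma now follows from (3).

*Step 4: the reserve.* Suppose $X>x$, and take the last promotion that makes a class-$X$ agent urgent. That agent had tag above $\psi$ and was the first of more than $k$ fresh agents in its class. The others also have tags above $\psi$, and their costs exceed $X/2\ge x$. They remain non-urgent and unserved until $t$. They belong to $J$, since their costs are at most $X\le y$.

Thus $A$ exceeds the urgent work by at least $kX/2$. On the other hand,
$$W^*(J)+w_0\le W^*(F_j\le\psi\text{ or }C_j\le x)+mX+kX/4.$$
Since $m\le k/4$, the lemma again follows from (3). ∎

The next lemma accounts for the benchmark's knowledge of the future. Let $\nu_x(t)$ be the number of agents $i$ in the busy period, past or future, such that
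$$|V(a_i)-V(t)|\le x\qquad\text{and}\qquad f_i^*-a_i>kx.$$

**Lemma A.4.** *If $m\le k/4$, then $S_x(t)\le(4k+\nu_x(t))\,x$.*

*Proof.* Call an agent *small* if its size is at most $x$. Let $s\le t$ be the end of the last stretch of service given to an agent $h$ that was not small. If there is none, let $s$ be the start of the busy period.

Examine the queue before any events at $s$. By Lemma A.1(d), its small agents are fresh, except possibly $h$, which then has at most $x$ work left. Only small agents are served during $[s,t]$.

*Case 1: no class at most $x$ is crowded at $s$.* Summing over classes gives $S_x(s)\le(2k+1)x$. Applying (1) to the arrivals of cost at most $x$ gives $S_x(t)\le(2k+1)x+mx\le4kx$.

*Case 2: some such class is crowded.* Let $t_0$ be the time of the last event before $s$. Each crowded class at most $x$ failed the promotion test at $t_0$, at some threshold. Let $\theta$ be the least of these thresholds. By Lemma A.1,
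$$V(s)<\theta<V(s)+x,\qquad T_h(t_0)\le\theta,\qquad\sigma_s(\theta)<x.$$

No fresh agent in a crowded class at most $x$ has tag at most $\theta$. So the small agents of working tag at most $\theta$ hold at most $(2k+1)x$ work at $s$. Let $B$ be the work at $s$ of the other agents of working tag at most $\theta$. Then
$$B\ge D_s(\theta)-(2k+2)x,\tag{4}$$
and none of this work is served by time $t$.

Take $\psi=\max\{\tau,\theta\}$. Agent $h$ is urgent during $(t_0,s)$, and so is every agent served afterwards. Lemma A.3 therefore applies and gives
$$S_x(t)+B\le W^*(F_j\le\psi,\ C_j>x)+kx/2.\tag{5}$$
If $\psi=\tau$, the $W^*$ term vanishes because the benchmark is fair, and we are done.

Otherwise $\psi=\theta>\tau$. Let $t'$ be the time at which $V$ reaches $\theta$. Call the agents arriving during $[s,t']$ *new*, and earlier agents *old*. The agents counted by $W^*$ in (5) are old, and the benchmark must finish them by $t'$.

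By time $t'$, GPS gives each new agent $i$ an amount $g_i\le\min\{C_i,x\}$, and $t'-s=D_s(\theta)+\sum_i g_i$. The benchmark gives it
$$C_i-w_i^*(t')\ge g_i-\min\{w_i^*(t'),x\}.$$
Hence the benchmark's service to old agents during $[s,t']$ is at most
$$D_s(\theta)+\sum_{i\text{ new}}\min\{w_i^*(t'),x\}.$$

The new agents with $f_i^*-a_i\le kx$ all finish by $t'+kx$, so together they contribute at most $kx$ to this sum. Every other new agent is counted by $\nu_x(t)$, because both $V(a_i)$ and $\tau$ lie in $[V(s),\theta]$. The $W^*$ term in (5) is therefore at most $D_s(\theta)+(k+\nu_x)x$. With (4), we obtain
$$S_x(t)\le(3.5k+2+\nu_x)x\le(4k+\nu_x)x.\qquad∎$$

### A.4 Proof of Theorem 1

Fairness is Lemma A.1(a). When $m>k/4$, Clementia has at most $N<4Nm/k$ pending agents. Consider a time with $m\le k/4$.

Lemma A.3 with $\psi=\tau+x$ gives $S_x\le W^*(v_j\le x)+e_x$. Together with Lemma A.4, this yields
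$$\frac{S_x}{x}\le\nu_x+\frac{e_x}{x}+\sum_{j\in P^*:\,v_j\le x}\min\Big\{4k,\frac{C_j}{x}\Big\}.\tag{6}$$
Class $x$ contains at most $2S_x/x$ fresh agents. Sum (6) over the classes that contain a fresh agent, of which there are at most $N$. The terms $e_x/x$ total at most $3N/(b-1)\le k$. Each $j\in P^*$ has $v_j>0$ and contributes at most $4k(1+\log_2(C_j/v_j))+2$.

By Lemma A.2, at most $1+2U+(b+1)m$ agents are pending. At every non-event time, then, the number of pending agents is at most
$$O(N/k)\,m+4\sum_x\nu_x(t)+O(k)\sum_{j\in P^*}\Big(1+\log_2\frac{C_j}{v_j(t)}\Big).\tag{7}$$

It remains to integrate (7). Write $R_j=f_j^*-a_j\ge C_j$, so that $\int m\,dt=\sum_jR_j$. Recall that $V$ grows at rate at least $1/N$.

Agent $i$ is counted by $\nu_x$ for at most $2Nx$ time, and only when $x<R_i/k$. Therefore
$$\int\sum_x\nu_x(t)\,dt\le\frac{4N}{k}\sum_iR_i.$$
For the last term of (7), splitting the logarithm at $v_j=C_j/N$ gives
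$$\int_{a_j}^{f_j^*}\log_2\frac{C_j}{v_j(t)}\,dt\le R_j\log_2N+N\int_0^{C_j/N}\log_2\frac{C_j}{Nv}\,dv\le R_j(\log_2N+2).$$
Clementia's total JCT is thus $O(N/k+k\log N)\sum_jR_j$. ∎

## Appendix B: Lower Bounds

### B.1 Building Blocks

A *train* is a sequence of agents in which each agent has a *slot* that starts at its arrival and has length equal to its cost. Each slot starts when the previous one ends. We call the slot boundaries *joints*, and evaluate the state at a joint before the next arrival.

The backlog is the same at every joint and is no smaller in between. An agent served in its own slot meets its GPS deadline. We use two kinds of train.

**Ramps.** Suppose that, at a joint, $V<1$ and GPS has $r$ active agents, all with tags at least 1. Put $G=\sum_j(F_j-1)$, so that the backlog is $W=r(1-V)+G$. A new agent with tag $1+\gamma$, where $\gamma\ge0$, then has cost
$$\frac{W-G}{r}+\gamma.\tag{8}$$
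If $G+\gamma<W$, virtual time cannot reach 1 during its slot, since the backlog would then be only $G+\gamma$. At the next joint we therefore have $r+1$ active agents and $V<1$. A *ramp* repeats this step.

**Streams.** A *stream* is a train of agents of equal cost $\delta$.

**Lemma B.1.** *Suppose a stream starts with at most $Q$ active GPS agents and backlog at most $Q\delta$, where $Q\ge3$. Then fewer than $5Q$ agents are active at any time during the stream.*

*Proof.* Let $n$ be the largest number of active agents, and suppose $n\ge5Q$. At that moment, at least $q=n-Q$ stream agents are active. Consecutive stream tags differ by at least $\delta/n$, so these agents hold at least $\delta q(q-1)/(2n)$ work. The backlog is at most $(Q+1)\delta$. Since $q\ge4n/5$ and $q\ge4Q$, we get $\frac45(4Q-1)\le2(Q+1)$, which is false for $Q\ge3$. ∎

**Lemma B.2 (Closing batch).** *Suppose a non-idling schedule has met all GPS deadlines up to a joint. Suppose it then has $\mu$ pending agents, all with tag $\phi=V+y$ for some $y>0$, and that the backlog is $W$. Let $G\ge\sum_j(F_j-\phi)^+$ and $Y\ge\max_jv_j$. End the input by releasing $q=\lceil G/y\rceil$ agents of cost $Y$. Then the schedule has a fair completion with additional JCT at most $(\mu+q)(W+qY)$.*

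*Proof.* Serve the $\mu$ agents first, which takes time $W$. GPS needs time at least $W-G+qy\ge W$ to reach $\phi$, so they finish in time. The new agents have the largest tag, so their deadline is the end of the busy period. ∎

### B.2 Proof of Theorem 2

**Parameters.** Take $N$ sufficiently large, and set
$$\Lambda=150\alpha,\qquad m=\Big\lceil\sqrt{N/\ln N}\Big\rceil,\qquad L=\Big\lfloor\tfrac1{20}\log_\Lambda N\Big\rfloor,$$
$$K=2^Lm,\qquad Q=\lfloor N/6\rfloor,\qquad\gamma_i=\Lambda^iN^{-0.8}\quad(0\le i\le L).$$
Then $2^L\le\Lambda^L\le N^{0.05}$, $K\le N^{0.55}$, and $K\gamma_L\le N^{-0.2}$.

**The common prefix.** At time 0, release an *elephant* of cost 1 and start a ramp of agents $r=1,\dots,K-1$. Agents with $r<m$ have tag 1. For $1\le i\le L$, the agents with $2^{i-1}m\le r<2^im$ form *level $i$* and have tag $1+\gamma_i$.

The total excess $G=\sum_j(F_j-1)$ is at most $N^{-0.2}$. By (8), agent $r$ has cost $(1+o(1))/r$, uniformly in $r$. The ramp ends at a time $t_0=O(\log N)$, with backlog 1 and $1-V=(1-G)/K$. All inputs below have $C_{\max}=1$.

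Let $B_i$ be the total cost of the first $m$ agents of level $i$. Then $B_i=(1+o(1))\ln(1+2^{1-i})$, so
$$2G\le2^{-i}\le B_i<1.$$
Let $h_i$ be the scheduler's expected unfinished work at $t_0$ on levels $i,\dots,L$. It does not depend on how the input continues.

**Case 1: $h_i>B_i/2$ for every $i$.** Start a stream with $\delta=1/Q$ at $t_0$. Stop at the first joint where $1-V\le1/(4K)$, and let $T$ be the duration of the stream.

While $1-V\le1/(2K)$, the prefix holds at most $1/2+G$ of the GPS backlog. At least $Q/3$ stream agents are then active, so
$$T\ge Q/(12K)=\Omega(N^{0.45}).$$

The benchmark serves every train agent in its slot and holds only the elephant. At the end of the stream, apply Lemma B.2 with $\phi=1$, $y\ge1/(5K)$ and $Y=1/K$. Here $q\le5KG+1=O(N^{0.35})$ and $qY\le1$. Therefore
$$\mathrm{OPT}\le2(t_0+T)+O(N^{0.35})=O(T).$$

Let $Z_i(t)$ be the scheduler's unfinished work on the stream and on levels $i,\dots,L$. At least $t-t_0$ stream work has arrived by time $t$, so $Z_i(t)\ge Z_i(t_0)$ throughout the stream. Consequently
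$$\mathbb E\sum_{i=1}^L2^im\,Z_i(t)\ge mL/2.$$
An agent of level $\ell$ has cost at most $4/(2^\ell m)$, and so contributes at most 8 to this sum. The same holds for a stream agent. The scheduler thus has at least $mL/16$ pending agents in expectation throughout the stream. Its ratio is $\Omega(mL)=\Omega(\sqrt{N\log N})$.

**Case 2: $h_i\le B_i/2$ for some $i$.** Write $B=B_i$, and continue the input in three stages.

1. Release nothing for $1-B$ time. The backlog falls to $B>G$, so $V$ is still below 1.
2. Run a ramp of tag-1 agents until $Q$ agents are active. It ends at a time $t_1=O(\log N)$, with $1-V\le1/Q$.
3. Run a stream with $\delta=B/Q$, stopping at the first joint where $V\ge1+\gamma_i/2$. Let $T$ be the time of that joint.

While $V\ge1$, agents outside the stream hold at most $G\le B/2$ of the GPS backlog. At least $Q/2$ agents are then active, so
$$T\ge Q\gamma_i/4\ge N\gamma_i/25.\tag{9}$$

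Consider the agents released before $t_1$ that are not in levels $i,\dots,L$. Their tags are at most $1+\gamma_{i-1}$. By Lemma B.1, GPS completes them by time $t_1+N(1/Q+\gamma_{i-1})\le2N\gamma_{i-1}$. The scheduler must therefore complete them by
$$2\alpha N\gamma_{i-1}+\beta\le3\alpha N\gamma_{i-1}=N\gamma_i/50\le T/2.$$

During $[T/2,T]$, the scheduler has at least $B$ unfinished work. At most $B/2$ of it, in expectation, lies in levels $i,\dots,L$. The rest lies in stream agents of cost $B/Q$. The scheduler's expected total JCT is thus at least $QT/4$.

The benchmark holds the first $m$ agents of level $i$ and serves all other train agents in their slots. It serves the elephant during the $m$ freed slots and during stage 1. These have total length $B+(1-B)=1$, so the elephant finishes while $V<1$. At most $m+2$ agents are pending up to time $T$.

At $T$, apply Lemma B.2 with $\phi=1+\gamma_i$, $y\ge\gamma_i/3$ and $Y=\gamma_L$. Here $q\le3K\Lambda^L+1=O(N^{0.6})$ and $qY=o(1)$. The additional JCT is $O(N^{0.6})$, which is $o(mT)$ by (9). Hence $\mathrm{OPT}=O(mT)$, and the ratio is $\Omega(Q/m)=\Omega(\sqrt{N\log N})$.

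In both cases, the ramps keep at most $Q$ agents active, the stream keeps fewer than $5Q$ active, and the closing batch adds at most $Q$. The concurrency is at most $N$. ∎

### B.3 Proof of Theorem 3

For each $m$ above a sufficiently large constant $m_0$, use the prefix of Section B.2 with $L=1$, $K=2m$ and $\gamma_1=m^{-3}$. Then $G=m^{-2}$ and $1/2\le B_1<1$. This prefix does not depend on $N$, so neither does $h_1$.

**Case 1: $h_1>B_1/2$ for every $m\ge m_0$.** Take $m=\lfloor N/2\rfloor$ and end the input at $t_0$. The concurrency is $2m\le N$.

Suppose the scheduler has $Z$ unfinished work on level 1 at $t_0$. Since these agents have cost at most $2/m$, at least $m(Z-s)/2$ of them are pending at time $t_0+s$. The total JCT is then at least $mZ^2/4$. By Jensen's inequality, its expectation is at least $m/64$.

The benchmark serves each ramp agent except the last in its slot, then the elephant, and then the last agent. The busy period ends at $t_0+1$, which is the last agent's deadline. The elephant's deadline is $t_0+1-G$, and it is met because the last agent has cost at least $1/(4m)\ge G$. Hence $\mathrm{OPT}=O(\log m)$, and the ratio is $\Omega(N/\log N)$.

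**Case 2: $h_1\le B_1/2$ for some $m\ge m_0$.** Keep this $m$ fixed, let $N\to\infty$, and use the three-stage continuation from Section B.2 with $i=1$. The stream ends at a time $T\ge Q\gamma_1/4$, which grows linearly in $N$.

All agents released before the stream and outside level 1 have tag 1, and GPS completes them by time $O(\log N)$. For large $N$, the scheduler must complete them by $T/2$. As before, its expected total JCT is at least $QT/4$. The closing batch now has at most $3m+1$ agents, and $\mathrm{OPT}=O(mT)$. The ratio is $\Omega(N/m)$, with $m$ fixed.

Justitia falls under Case 1. It serves level 1 only after all tag-1 agents are complete, at which point the backlog is at most $B_1<1$. The backlog is at least 1 throughout the prefix, so $h_1=B_1$ for every $m\ge m_0$. ∎
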